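\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}
\title{\bf Arena Model: A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Zhang and Sun proved that the coefficient of fluctuations of a finite arena can be estimated consistently from the players' numbers of wins. We give a short, self-contained proof of their theorem. It rests on three observations. First, their statistic is the frequency with which a randomly chosen player wins two randomly chosen rounds. Second, the probability of beating two different opponents is the angle of a plane sector divided by $2\pi$. Third, two such random choices rarely have a participant in common. The proof also gives an explicit error bound that does not depend on the number of rounds, and it shows which schedules may replace random matching.

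\medskip
\noindent{\bf AMS 2020 subject classification:} 62F12, 62J15, 60K37.
\\
\noindent{\bf Keywords:} paired comparisons, arena model with fluctuations, the coefficient of fluctuations, consistency, random matchings.

\section{Introduction}

The idea that a comparison is decided by hidden strengths plus normal noise goes back to Thurstone \cite{Th} in 1927. When there are many players and each plays only a few games, individual strengths cannot be recovered, but features of the population can. Diel, Le Corff and Lerasle \cite{DLL} obtained risk bounds for the maximum likelihood estimator of the distribution of strengths under round-robin scheduling, and Gilbert and Wells \cite{GW} used the normal model to measure the amount of luck in a game. In their \emph{arena model}, Zhang and Sun \cite{ZS} describe luck by a parameter $\rho$, the \emph{coefficient of fluctuations}, and give an estimator of it in closed form. Their main theorem \cite[Theorem 5.2]{ZS} states that this estimator is consistent when $M$ players are matched at random in $n\geqslant2$ rounds and $M\rightarrow\infty$.

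The difficulty is that the records of different players are dependent. The proof in \cite{ZS}, which is the only one we know, has three stages. First, a second moment is computed in an arena with infinitely many players, by differentiation under the integral sign and a trigonometric substitution (Theorem 4.1 and Proposition 4.2 there). Second, the record of one player in a finite arena is shown to converge in distribution to its infinite counterpart (Lemma 5.1). Third, the covariance of two squared scores is expanded into seven joint probabilities, each of which has to be estimated (Appendix A). This suggests three questions.
\begin{enumerate}[(Q-1)]
\item Can the formula for the estimator be found without integration?
\item Can the finite case be proved directly, without a limiting arena or a covariance expansion?
\item Which property of the matchings does consistency require?
\end{enumerate}

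We answer (Q-1) by identifying the event that a player wins two given rounds with a sector of the plane. We answer (Q-2) by choosing a player and two rounds at random, and doing so twice. The two choices involve at most six players, and the mean square error of the underlying statistic is bounded by the probability of a coincidence among them. The same bound leads to the answer to (Q-3): the proportion of rematches must tend to zero.

The model, the estimator and its consistency are due to Zhang and Sun, and our tools are classical. Reading a sum of squared scores as a count of pairs of wins is familiar from the work of Kendall and Babington Smith \cite{KB} on circular triads. Lemma \ref{l sector} is a case of Sheppard's formula \cite{Sh}, and we include its well-known proof by rotation invariance. Bounding a second moment by the chance that two samples overlap is the idea behind Hoeffding's variance calculation for $U$-statistics \cite{Ho}, and a similar argument with two particles is standard in the propagation of chaos \cite{Sz}. Our contribution is to observe that these ideas replace all three stages above.

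Section 2 states the assumptions and solves a probability problem about two rounds. Section 3 records the consequence for infinitely many players and is not used later. The main theorem is proved in Section 4, and other schedules are treated in Section 5.

\section{What the estimator measures}

\subsection{Assumptions}

A finite 1-1 \emph{arena with uniform fluctuations} has players $1,\cdots,M$, where $M$ is even, and is observed for $n\geqslant2$ rounds. It satisfies three assumptions.

(A1) The \emph{performance} of player $l$ in round $k$ is $X_l+\frac{\rho}{\sqrt2}\epsilon_{l,k}$, where $\rho>0$ is unknown. All the \emph{strengths} $X_l$ and \emph{fluctuations} $\epsilon_{l,k}$ are independent $N(0,1)$ variables.

(A2) The opponent of player $l$ in round $k$ is $\sigma_k(l)$, where $\sigma_k(l)\neq l$ and $\sigma_k(\sigma_k(l))=l$. The player with the higher performance wins. The \emph{schedule} $\sigma=(\sigma_1,\cdots,\sigma_n)$ is independent of the strengths and fluctuations.

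(A3) The matchings $\sigma_1,\cdots,\sigma_n$ are independent, and $\mathbb{P}(\sigma_k(l)=l')=\frac1{M-1}$ for $l'\neq l$.

This is the setting of \cite[Section 5]{ZS}, with the normality and independence used there written out. Ties have probability zero. Let $I_{lk}$ be the indicator that player $l$ wins round $k$. The estimator of Zhang and Sun is $\hat\rho_M=g(T_M)$, where
\begin{equation}
T_M=\frac1{n-1}\left(\frac1{Mn}\sum_{l=1}^MY_l^2-\frac12\right),\qquad Y_l=\sum_{k=1}^nI_{lk},
\label{e T}
\end{equation}
\begin{equation}
g(x)=\sqrt{\frac{3-\tan^2\pi x}{\tan^2\pi x-1}},\qquad \frac14<x\leqslant\frac13.
\label{e g}
\end{equation}
We put $g(x)=+\infty$ for $x\leqslant\frac14$ and $g(x)=0$ for $x>\frac13$. Any other convention would do in Sections 3 and 4.

\subsection{Winning two rounds}

Define $t\in(\frac14,\frac13)$ by
\begin{equation}
\tan^2\pi t=\frac{3+\rho^2}{1+\rho^2}.
\label{e t}
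\end{equation}
Then $g$ is continuous at $t$ and $g(t)=\rho$, so our task is to show that $T_M$ converges to $t$. The following lemma gives the meaning of this number.

\begin{lemma}
Under (A1), a player who meets two different fixed opponents in two different rounds beats both with probability $t$.
\label{l sector}
\end{lemma}

\begin{proof}
Let $D_1$ and $D_2$ be the player's performance minus the opponent's in the two rounds. They are centered and jointly normal. Each has variance $2+\rho^2$, and their covariance is $1$, since the player's own strength is their only common term. Hence
$$U=\frac{D_1+D_2}{\sqrt{2(3+\rho^2)}},\qquad V=\frac{D_1-D_2}{\sqrt{2(1+\rho^2)}}$$
are independent $N(0,1)$ variables. The player wins twice iff $|D_1-D_2|<D_1+D_2$, that is, iff $|V|<U\tan\pi t$. This is a sector of angle $2\pi t$ at the origin, and the law of $(U,V)$ is invariant under rotations.
\end{proof}

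\section{Consistency in the infinite case}

The infinite arena of \cite[Section 4]{ZS} is a formal limit in which no player is encountered twice. We take this property as its definition: (A1) holds, and the sampled players and their opponents in the $n$ rounds are all distinct and are chosen independently of the strengths and fluctuations. Theorem 4.3 of \cite{ZS} is then immediate.

\begin{thm}
In the infinite arena, let $T_m$ be computed by (\ref{e T}) from the first $m$ sampled players. Then $g(T_m)\rightarrow\rho$ almost surely as $m\rightarrow\infty$.
\end{thm}

\begin{proof}
The $Y_l$ are independent and identically distributed. By symmetry $\mathbb{E}I_{lk}=\frac12$, so Lemma \ref{l sector} gives $\mathbb{E}Y_l^2=\frac n2+n(n-1)t$. The strong law of large numbers yields $T_m\rightarrow t$ almost surely.
\end{proof}

\section{Consistency in the finite case}

In a finite arena, players meet each other, share opponents and have rematches. The next proof handles these effects together and uses only Lemma \ref{l sector}. For fixed $n$, the last assertion is Theorem 5.2 of \cite{ZS}.

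\begin{thm}
Under (A1)--(A3), for every even $M\geqslant2$, every $n\geqslant2$ and every $\rho>0$,
\begin{equation}
\mathbb{E}(T_M-t)^2\leqslant\frac1{M-1}+\frac9M.
\label{e mse}
\end{equation}
Consequently $\hat\rho_M\rightarrow\rho$ in probability as $M\rightarrow\infty$, whether $n$ is fixed or varies with $M$.
\label{t main}
\end{thm}

\begin{proof}
Half of the players win in each round, so $\sum_lY_l=Mn/2$ and
\begin{equation}
T_M=\frac{\sum_lY_l(Y_l-1)}{Mn(n-1)}=\frac1{Mn(n-1)}\sum_{l=1}^M\sum_{j\neq k}I_{lj}I_{lk}.
\label{e average}
\end{equation}
Choose a triple $(L,J,K)$ uniformly from the index set of the last sum, independently of the arena, and put
$$W=I_{LJ}I_{LK},\qquad G=\{L,\sigma_J(L),\sigma_K(L)\}.$$
Define $W'$ and $G'$ from a second, independent choice $(L',J',K')$ in the same arena. Given all the results $I_{lk}$, the variables $W$ and $W'$ are independent with mean $T_M$. Therefore
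\begin{equation}
\mathbb{E}(T_M-t)^2=\mathbb{E}\bigl[(W-t)(W'-t)\bigr].
\label{e twice}
\end{equation}

Now condition instead on the schedule and the two triples, which leaves the law of the strengths and fluctuations unchanged. Then $W$ depends only on the strengths and fluctuations of the players in $G$, and $W'$ only on those of the players in $G'$. If $\sigma_J(L)\neq\sigma_K(L)$ and $G\cap G'=\emptyset$, then $W$ has mean $t$ by Lemma \ref{l sector} and is independent of $W'$, so the product in (\ref{e twice}) has conditional mean zero. Since this product never exceeds $1$,
\begin{equation}
\mathbb{E}(T_M-t)^2\leqslant\mathbb{P}\bigl(\sigma_J(L)=\sigma_K(L)\bigr)+\mathbb{P}(G\cap G'\neq\emptyset).
\label{e coincidence}
\end{equation}

The first probability equals $\frac1{M-1}$ by (A3). For the second, fix the schedule and $(L,J,K)$. Matchings are permutations, so each of $L'$, $\sigma_{J'}(L')$ and $\sigma_{K'}(L')$ is uniform on the $M$ players and lies in $G$ with probability at most $\frac3M$. This proves (\ref{e mse}). By Chebyshev's inequality $T_M\rightarrow t$ in probability, and hence $\hat\rho_M=g(T_M)\rightarrow g(t)=\rho$ in probability.
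\end{proof}

Since $g$ is differentiable at $t$, the bound (\ref{e mse}) also shows that $\hat\rho_M-\rho=O_P(M^{-1/2})$ for each $\rho>0$, uniformly in $n$.

\section{Application to other schedules}

Assumption (A3) served only to evaluate the expected \emph{proportion of rematches}
$$\delta_M=\mathbb{P}\bigl(\sigma_J(L)=\sigma_K(L)\bigr)=\frac1{Mn(n-1)}\sum_{l=1}^M\sum_{j\neq k}\mathbb{P}\bigl(\sigma_j(l)=\sigma_k(l)\bigr).$$
For schedules drawn up independently of the performances, this quantity alone decides whether the estimator is consistent.

\begin{coro}
Fix $\rho>0$ and assume only (A1) and (A2). Then, as $M\rightarrow\infty$, we have $\hat\rho_M\rightarrow\rho$ in probability iff $\delta_M\rightarrow0$.
\end{coro}

\begin{proof}
The proof of Theorem \ref{t main} gives $\mathbb{E}(T_M-t)^2\leqslant\delta_M+\frac9M$, so the condition is sufficient.

If the two opponents in Lemma \ref{l sector} coincide, the covariance of $D_1$ and $D_2$ becomes $2$. The same argument shows that the probability of two wins is then the number $t_*\in(0,\frac12)$ with $\tan^2\pi t_*=(4+\rho^2)/\rho^2$, and $t_*>t$. By (\ref{e average}),
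\begin{equation}
\mathbb{E}T_M=t+(t_*-t)\delta_M.
\end{equation}
The function $g$ is nonincreasing, and strictly decreasing near $t$, so consistency forces $T_M\rightarrow t$ in probability. As $0\leqslant T_M\leqslant1$, it follows that $\mathbb{E}T_M\rightarrow t$, that is, $\delta_M\rightarrow0$.
\end{proof}

For instance, any two or more rounds of a single round-robin tournament have $\delta_M=0$. In that case $T_M$ is an unbiased estimator of $t$ with variance at most $9/M$.

\section{Conclusions}

The consistency theorem of Zhang and Sun follows from the angle of one sector and a union bound over at most six players. The argument stays inside the finite arena, which is why it gives an explicit bound for all $M$ and $n$ and extends to other schedules. It does rely on the schedule being independent of the strengths. In a general $m$-$n$ arena with fluctuations, players are paired according to their earlier results, and that case is covered neither by the theorem in \cite{ZS} nor by this paper.

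\end{document}
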